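# Talagrand's inequality for loss classes under determinantal sampling through self-bounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Talagrand's concentration inequality for the supremum deviation of an arbitrary class of bounded non-negative losses, when the sample is drawn from a determinantal point process or from any other strongly Rayleigh design. The bounds are centred at the expectation under the design, hold for both tails, and have explicit universal constants. Their rates depend on the wimpy variance of the class and on its empirical version, whereas the available bounds depend on the sample size, on an envelope, or on the dimension of the class. The proofs combine self-bounding properties of the supremum deviations with a new functional inequality. It controls the fluctuations of any statistic by the effect of adding one point, weighted by the inclusion probability of that point. We also derive data-dependent and Monte Carlo versions of the bounds, and apply them to coresets.

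## 1 Introduction

Many learning methods replace a large data set by a small weighted sample. Such a sample is useful if it approximates the total loss of all the models under consideration, that is, if its *Supremum Deviation* (SD) is small. To reduce the SD, the points are often drawn so that they repel each other. Examples are Determinantal Point Processes (DPPs) (Kulesza and Taskar, 2012; Tremblay et al., 2019), volume sampling (Li et al., 2017), and rejective and pivotal sampling (Brändén and Jonasson, 2012). All of these belong to the family of *strongly Rayleigh* designs (Borcea et al., 2009).

For independent samples, the fluctuations of the SD are described by the inequality of Talagrand (1996), later refined by Ledoux (1997), Massart (2000) and Bousquet (2002). The complexity of the class enters through the expected SD, and the deviation from it is governed by a supremum of sums of squares. This separation is the basis of localized bounds and fast rates (Bartlett et al., 2005).

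Less is known for dependent designs. Inequalities of this type have been obtained for uniform sampling without replacement, motivated by transductive learning (Tolstikhin et al., 2014; Polaczyk, 2023; Yang, 2026). For general strongly Rayleigh designs, the main tool is the bounded difference inequality of Pemantle and Peres (2014), which gains nothing from small variance. Adamczak and Polaczyk (2021) extend it to weighted differences, and prove a convex distance inequality in the case of rejective sampling.

Other works start from a single function. Clémençon et al. (2016) and Bardenet et al. (2024) combine Bernstein's inequality with a union bound, which requires a class of finite dimension. Popov (2026) and Han (2026) compare the SD, up to multiplicative factors, with a Rademacher average over the entire data set. Neither approach describes the concentration of the SD around its own expectation.

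The question is therefore whether Talagrand's inequality holds for DPPs and for the other strongly Rayleigh designs. To our knowledge it has remained open, also for non-negative losses, which are the setting of the coreset literature.

**Our contributions.** We give a positive answer for every class of bounded non-negative losses and every strongly Rayleigh design (Theorems 5 and 6). No factor depending on the sample size, on the size of the data set, or on the inclusion probabilities is lost.

We build on the approach that Pellegrina (2020) developed for Monte Carlo Rademacher Averages. There, the increments of a supremum are bounded by the values of the maximizing function. Their squares sum to at most the empirical wimpy variance, and this quantity is itself a self-bounding function. We show in Sections 3 and 6 that the argument extends to strongly Rayleigh designs, where it controls the *overestimation* of the loss.

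The *underestimation* of the loss is the side that matters for generalization, and it is harder, because its increments come from the points that were not sampled. In Section 5 we prove that each such point only has to be charged in proportion to its inclusion probability. This add-one inequality is our main technical result. Section 6.3 gives empirical and Monte Carlo bounds, and Section 7 applies our results to coresets. All proofs are in the Appendix.

## 2 Preliminaries

The data set is $[N]=\{1,\dots,N\}$. A *design* is a distribution $\mu$ on the subsets of $[N]$, and $\mathcal S\sim\mu$ is the sample. The inclusion probabilities are $\pi_i=\Pr(i\in\mathcal S)$, and $m=\sum_i\pi_i$ is the expected sample size. Points with $\pi_i=0$ may be discarded.

Write $y^A=\prod_{i\in A}y_i$. The design is *strongly Rayleigh* if the polynomial
$$g(y)=\sum_A\mu(A)\,y^A$$
does not vanish when all the $y_i$ have positive imaginary part. This holds for all DPPs with Hermitian kernel, including projection kernels, and for $k$-DPPs. We use the following known properties.

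**Lemma 1** (Borcea et al., 2009; Gårding, 1959, for (iv)). *Let $\mu$ be strongly Rayleigh.*

1. *The strongly Rayleigh property is preserved by conditioning on $i\in\mathcal S$ or $i\notin\mathcal S$, by restricting to a subset of $[N]$, by taking complements, and by taking limits. It also holds for $\mu_y(A)=\mu(A)y^A/g(y)$, for every $y\in(0,\infty)^N$.*
2. *Increasing functions of $\mathcal S$ that depend on disjoint sets of points have non-positive covariance.*
3. *There is a strongly Rayleigh sample $\tilde{\mathcal S}\subseteq[2N]$ of fixed size $N$ such that $\tilde{\mathcal S}\cap[N]\sim\mu$.*
4. *If $\mu$ has fixed size, then $\ln g$ is concave on $(0,\infty)^N$.*

We refer to these items as (i)–(iv).

Let $\mathcal F$ be a family of functions from $[N]$ to $[0,z]$. Importance weights are absorbed in the functions: the usual unbiased estimate of the average of a loss $\ell$ corresponds to $f(i)=\ell(i)/(N\pi_i)$. Given offsets $c_f\in\mathbb R$, define for $A\subseteq[N]$
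$$\mathsf D^+(A)=\sup_{f\in\mathcal F}\Big\{\sum_{i\in A}f(i)-c_f\Big\},\qquad \mathsf D^-(A)=\sup_{f\in\mathcal F}\Big\{c_f-\sum_{i\in A}f(i)\Big\},$$
and $\mathsf D=\max\{\mathsf D^+,\mathsf D^-\}$. We omit the argument when it is $\mathcal S$.

For $c_f=\sum_i\pi_if(i)$ these are the positive, negative and absolute SDs. Our results hold for arbitrary bounded offsets; for instance, when $c_f=0$, the quantity $-\mathsf D^-$ is the minimum empirical risk. We take $\mathcal F$ finite. The general case follows by approximation, since there are finitely many samples.

The *wimpy variance*, the *empirical wimpy variance*, and the expectation of the latter are
$$\sigma^2_{\mathcal F}=\sup_{f\in\mathcal F}\sum_{i=1}^N\pi_if(i)^2,\qquad \hat\sigma^2_{\mathcal F}(A)=\sup_{f\in\mathcal F}\sum_{i\in A}f(i)^2,\qquad V=\mathbb E\big[\hat\sigma^2_{\mathcal F}(\mathcal S)\big].$$
Jensen's inequality gives $\sigma^2_{\mathcal F}\le V$. The quantity $V$, which we assume positive, is the variance factor in the original statement of Talagrand (1996).

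## 3 Concentration Inequalities

This section collects the tools that follow from existing work. We write
$$\mathrm{Ent}(G)=\mathbb E[G\ln G]-\mathbb E[G]\ln\mathbb E[G],\qquad \psi(x)=e^x-1-x,\qquad h(x)=(1+x)\ln(1+x)-x .$$

### 3.1 The Entropy Method

The first lemma is the entropic independence property of Anari et al. (2021). The second is a reformulation of the entropy contraction of Cryan et al. (2021). We include their short proofs in the Appendix.

**Lemma 2.** *Let $\mu$ be strongly Rayleigh of fixed size and let $G>0$. Put $r_j=\mathbb E[G\mid j\in\mathcal S]/\mathbb E[G]$, with $r_j=1$ if $\pi_j=0$. Then*
$$\mathbb E[G]\sum_j\pi_j\,h(r_j-1)\le\mathrm{Ent}(G).$$

**Lemma 3.** *Let $\mu$ be strongly Rayleigh. For every $Z:2^{[N]}\to\mathbb R$,*
$$\mathrm{Ent}(e^Z)\le\mathbb E\Big[e^{Z(\mathcal S)}\sum_{i\in\mathcal S}\psi\big(Z(\mathcal S\setminus i)-Z(\mathcal S)\big)\Big].$$

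### 3.2 Self-Bounding Functions

**Definition 1.** A function $U:2^{[N]}\to[0,\infty)$ is *self-bounding* if, for all $A$ and all $i\in A$,
$$0\le U(A)-U(A\setminus i)\le1,\qquad\text{and}\qquad\sum_{i\in A}\big(U(A)-U(A\setminus i)\big)\le U(A).$$

Given Lemma 3, the argument of Boucheron et al. (2000) applies without any change in the constants.

**Theorem 1.** *If $\mu$ is strongly Rayleigh and $U$ is self-bounding, then for all $\lambda\in\mathbb R$,*
$$\ln\mathbb E[e^{\lambda U}]\le(e^\lambda-1)\,\mathbb E[U].$$

## 4 Standard probabilistic bounds

The SDs change by at most $z$ when a point is added or removed. This gives the following bound.

**Theorem 2** (Pemantle and Peres, 2014). *Let $\mu$ be strongly Rayleigh of fixed size $m$, and let $Z\in\{\mathsf D^+,\mathsf D^-,\mathsf D\}$. With probability at least $1-\delta$,*
$$Z\le\mathbb E[Z]+z\sqrt{8m\ln(1/\delta)}.$$

The factor $mz^2$ is the largest possible value of $\sigma^2_{\mathcal F}$. Adamczak and Polaczyk (2021, Theorem 2.8) give a Bernstein bound with variance factor of order $\ln(em)\sum_i\pi_i\sup_ff(i)^2$. Here the supremum is inside the sum, so this factor is small only if all the losses are small on the same points.

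For rejective sampling, their Corollary 3.2 gives
$$\Pr\big(|Z-\mathrm{Med}(Z)|>\varepsilon\big)\le4\exp\Big(-\frac{\varepsilon^2}{84\,\sup_f\sum_{i=1}^Nf(i)^2}\Big).\tag{1}$$
The supremum is now outside the sum, but the weights $\pi_i$ are missing. When $\pi_i=m/N$, the sum in (1) exceeds $\sigma^2_{\mathcal F}$ by the factor $N/m$, which is large whenever subsampling is worthwhile.

## 5 New add-one inequality for strongly Rayleigh designs

For $j\notin A$, let $\Delta_jZ(A)=Z(A\cup j)-Z(A)$. Suppose that $\mathcal S\subseteq W$ almost surely, for a fixed set $W$. Applying Lemma 3 to the strongly Rayleigh set $W\setminus\mathcal S$ gives
$$\mathrm{Ent}(e^Z)\le\mathbb E\Big[e^{Z(\mathcal S)}\sum_{j\in W\setminus\mathcal S}\psi\big(\Delta_jZ(\mathcal S)\big)\Big].\tag{2}$$
With $W=[N]$, this inequality has the same defect as (1). The next theorem inserts the weights $\pi_j$ at a constant price.

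We say that $Z$ has *increments at most $c$* if $|Z(A)-Z(B)|\le c$ whenever $|A\setminus B|\le1$ and $|B\setminus A|\le1$.

**Theorem 3.** *Let $\mu$ be strongly Rayleigh. For every $Z:2^{[N]}\to\mathbb R$,*
$$\mathrm{Var}(Z)\le16\,\mathbb E\Big[\sum_{j\notin\mathcal S}\pi_j\big(\Delta_jZ(\mathcal S)\big)^2\Big].\tag{3}$$
*If $Z$ has increments at most $c$, then*
$$\mathrm{Ent}(e^Z)\le K_c\,\mathbb E\Big[e^{Z(\mathcal S)}\sum_{j\notin\mathcal S}\pi_j\,\psi\big(\Delta_jZ(\mathcal S)\big)\Big],\qquad K_c=8\cdot2^{(2+e^c)/3}.\tag{4}$$
*In particular, $K_c\le24$ for $c\le1$.*

For Poisson processes, such inequalities hold with constant 1 (Wu, 2000). Extensions to dependent processes usually require a uniform bound on a conditional intensity, or birth rate, such as $\mu(A\cup j)/\mu(A)$ (Flint et al., 2019; Chen and Wang, 2026). This ratio is unbounded for designs of fixed size. The closest result we know is that of Anari et al. (2022). They analyse, with polylogarithmic losses, the Markov chain that adds and then removes points, when the inclusion probabilities are nearly uniform.

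Two features of the Poisson case do not carry over. Let $\mathcal S$ consist of one uniformly random point.

- *The constant in (3) cannot be smaller than 2.* If $Z(\{i,j\})$ is the average of $Z(\{i\})$ and $Z(\{j\})$, the expectation in (3) equals $\mathrm{Var}(Z)/2$.
- *The constant in (4) must depend on $c$.* Let $e^Z$ equal $N$ on $\{1\}$, $N/2$ on the pairs containing $1$, and $1$ elsewhere. The entropy is at least $\ln(N/4)$, while the expectation in (4) is at most $1$.

The proof of Theorem 3 applies (2) to a random set $W$. An observer is shown the points of $\mathcal S$ at random times, mixed with decoys, and $W$ is the set of all the points that are ever shown. The rate at which $j$ appears as a decoy is proportional to the observer's current probability that $j$ is a sample point not yet shown.

There are enough decoys for the observer to learn only a constant fraction of the entropy. At the same time, negative dependence makes the decoy rates decay quickly, *conditionally on every value of $\mathcal S$*. As a result, a point $j\notin\mathcal S$ enters $W$ with conditional probability at most $8\pi_j$.

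This process is a localization scheme in the sense of Chen and Eldan (2022). Its rates are given by the barrier function $\partial_jg/g$ of Marcus et al. (2015), and their updates resemble recursive ridge leverage score sampling (Musco and Musco, 2017).

## 6 New probabilistic bounds to the Supremum Deviations

In this section $\mu$ is any strongly Rayleigh design, of fixed or random size.

### 6.1 Self-bounding properties of the SDs

The next result adapts the maximizer argument of Pellegrina (2020) to functions of sets. Removals are the natural increments for $\mathsf D^+$, and insertions are the natural ones for $\mathsf D^-$.

**Theorem 4.** *For every family $\mathcal G$ of functions from $[N]$ to $[0,1]$, the function $A\mapsto\sup_{f\in\mathcal G}\sum_{i\in A}f(i)$ is self-bounding. In particular, $\hat\sigma^2_{\mathcal F}/z^2$ is self-bounding.*

*Moreover, $\mathsf D^+$ is increasing, $\mathsf D^-$ is decreasing, both have increments at most $z$, and for every $A$,*
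$$\sum_{i\in A}\big(\mathsf D^+(A)-\mathsf D^+(A\setminus i)\big)^2\le\hat\sigma^2_{\mathcal F}(A),\qquad\sum_{j\notin A}\pi_j\big(\Delta_j\mathsf D^-(A)\big)^2\le\sigma^2_{\mathcal F}.\tag{5}$$

### 6.2 Variance-dependent bounds

Combining Theorem 4 with Lemma 3 and Theorems 1 and 3 gives Bernstein bounds for both tails.

**Theorem 5.** *For $|\lambda|\le1/z$,*
$$\ln\mathbb E\big[e^{\lambda(\mathsf D^--\mathbb E\mathsf D^-)}\big]\le18\,\sigma^2_{\mathcal F}\lambda^2,\qquad\ln\mathbb E\big[e^{\lambda(\mathsf D^+-\mathbb E\mathsf D^+)}\big]\le6\,V\lambda^2,\tag{6}$$
*and $18$ may be replaced by $12$ when $\lambda\ge0$. Consequently, for $x>0$, each of the following four inequalities holds with probability at least $1-e^{-x}$:*
$$\mathsf D^--\mathbb E[\mathsf D^-]\le\sqrt{48\,\sigma^2_{\mathcal F}\,x}+zx,\tag{7}$$
$$\mathbb E[\mathsf D^-]-\mathsf D^-\le\sqrt{72\,\sigma^2_{\mathcal F}\,x}+zx,\tag{8}$$
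$$\pm\big(\mathsf D^+-\mathbb E[\mathsf D^+]\big)\le\sqrt{24\,Vx}+zx.\tag{9}$$

The variance factor in (7) and (8) contains no complexity term. For (9), non-negativity gives the simple estimate
$$V\le z\big(\mathbb E[\mathsf D^+]+\sup_fc_f\big).\tag{10}$$

A truncation argument yields Talagrand's inequality in its original form, including the Poisson-type tail.

**Theorem 6.** *Let $Z\in\{\mathsf D^+,\mathsf D^-,\mathsf D\}$. For all $\varepsilon>0$,*
$$\Pr\big(|Z-\mathbb E[Z]|\ge\varepsilon\big)\le6\exp\Big(-\frac{\varepsilon}{4608\,z}\ln\Big(1+\frac{z\varepsilon}{V}\Big)\Big).$$

### 6.3 Empirical and Monte Carlo bounds

The variance factors can be replaced by the empirical wimpy variance of the sample itself. When the SD can be evaluated on the data set, its expectation can also be estimated from a few draws of the design.

**Theorem 7.** *For $x>0$, each of the following holds with probability at least $1-2e^{-x}$:*
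$$\mathsf D^-\le\mathbb E[\mathsf D^-]+\sqrt{48\,\hat\sigma^2_{\mathcal F}(\mathcal S)\,x}+11zx,\qquad\mathsf D^+\le\mathbb E[\mathsf D^+]+\sqrt{24\,\hat\sigma^2_{\mathcal F}(\mathcal S)\,x}+8zx.$$
*If $\mathcal S_1,\dots,\mathcal S_n$ are independent draws from $\mu$, each of the following holds with probability at least $1-e^{-x}$:*
$$\mathbb E[\mathsf D^-]\le\frac1n\sum_{a=1}^n\mathsf D^-(\mathcal S_a)+\sqrt{\frac{72\,\sigma^2_{\mathcal F}\,x}{n}}+\frac{zx}n,\qquad\mathbb E[\mathsf D^+]\le\frac1n\sum_{a=1}^n\mathsf D^+(\mathcal S_a)+\sqrt{\frac{24\,Vx}{n}}+\frac{zx}n.$$

## 7 Applications and comparisons

### 7.1 Bounds for coresets

Let $\mathcal L$ be any class of non-negative losses with totals $L(\ell)=\sum_i\ell(i)>0$, and assume that all the $\pi_i$ are positive. The sample is an *$\varepsilon$-coreset* if
$$\mathrm{err}(\mathcal S)=\sup_{\ell\in\mathcal L}\Big|\frac1{L(\ell)}\sum_{i\in\mathcal S}\frac{\ell(i)}{\pi_i}-1\Big|\le\varepsilon .$$
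The sensitivity of point $i$ is $s_i=\sup_\ell\ell(i)/L(\ell)$, and the total sensitivity is $\mathfrak S=\sum_is_i$.

**Corollary 1.** *Let $\mu$ be strongly Rayleigh and let $\varepsilon,\delta\in(0,1)$. Suppose that $\mathbb E[\mathrm{err}(\mathcal S)]\le\varepsilon/2$ and that $\pi_i\ge200\,s_i\,\varepsilon^{-2}\ln(2/\delta)$ for all $i$. Then $\mathcal S$ is an $\varepsilon$-coreset with probability at least $1-\delta$.*

When $\pi_i$ is proportional to $s_i$, the second condition reads $m\ge200\,\mathfrak S\,\varepsilon^{-2}\ln(2/\delta)$. Theorem 2 would require order $\mathfrak S^2$ in place of $\mathfrak S$. The first condition refers to the design actually used, so any reduction of the expected error due to repulsion is retained.

As a special case, let $\sum_ia_ia_i^\top=I_d$ and take the losses $\ell_u(i)=\langle a_i,u\rangle^2$ for unit vectors $u$. Then (7) and (8) show that the smallest eigenvalue of $\sum_{i\in\mathcal S}a_ia_i^\top/\pi_i$ is within $\sqrt{72zx}+zx$ of its mean, with probability at least $1-2e^{-x}$. Here $z=\max_i\|a_i\|^2/\pi_i$, and there is no $\ln d$ term.

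### 7.2 Comparison with the standard bounds

Consider binary losses with average at most $r$ on the data set, and a design of fixed size with $\pi_i=m/N$. Then $z=1/m$ and $\sigma^2_{\mathcal F}\le r/m$. The table evaluates the formulas for the deviation of $\mathsf D^-$ at $m=10^6$, $N=10^8$ and $\delta=0.05$.

| $r$ | Theorem 2 | Bound (1), rejective sampling only | Bound (7) |
|---|---|---|---|
| $10^{-1}$ | $4.9\cdot10^{-3}$ | $6.1\cdot10^{-2}$ | $3.8\cdot10^{-3}$ |
| $10^{-2}$ | $4.9\cdot10^{-3}$ | $1.9\cdot10^{-2}$ | $1.2\cdot10^{-3}$ |
| $10^{-4}$ | $4.9\cdot10^{-3}$ | $1.9\cdot10^{-3}$ | $1.2\cdot10^{-4}$ |

The three rates are $m^{-1/2}$, $\sqrt{rN}/m$ and $\sqrt{r/m}+1/m$. The last is the rate of independent sampling.

## 8 Conclusions

We proved Talagrand's inequality for non-negative losses under all strongly Rayleigh designs. The self-bounding analysis of suprema carries over to these designs, once removals are used for one side of the deviation and weighted insertions for the other. Theorem 3 applies to arbitrary statistics, so it also bounds the variance of the risk of a learning algorithm in terms of its stability under the addition of one point.

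Our results have three limitations.

- For classes that take both signs, such as excess losses, the theorems apply to the positive and negative parts separately. The resulting bound is centred at a sum of two expected suprema. We have not proved concentration around the expected SD of the signed class itself.
- Our variance factors are those of independent sampling. Under a DPP a single function can have a much smaller variance, which Bardenet et al. (2024) exploit for classes of finite dimension. Obtaining that variance for arbitrary classes would be a further improvement.
- The constants are not optimized. The best constant in (3) lies between 2 and 16.

## Appendix A. Missing proofs

We use two standard variational formulas (Boucheron et al., 2013, Chapters 4 and 6). For $G>0$, any random variable $U$ and any constant $b>0$,
$$\mathbb E[GU]\le\mathrm{Ent}(G)+\mathbb E[G]\ln\mathbb E[e^U],\qquad\mathrm{Ent}(G)\le\mathbb E\big[G\,\psi(\ln b-\ln G)\big].\tag{11}$$

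### A.1 Proof of Lemma 2

By Lemma 1(iv), $\ln g$ lies below its tangent at $(1,\dots,1)$, so $\ln g(r)\le\sum_j\pi_j(r_j-1)$. Apply the first formula in (11) with $U=\sum_{j\in\mathcal S}\ln r_j$, for which $\mathbb E[e^U]=g(r)$. This gives
$$\frac{\mathrm{Ent}(G)}{\mathbb E[G]}\ge\sum_j\pi_jr_j\ln r_j-\sum_j\pi_j(r_j-1)=\sum_j\pi_jh(r_j-1).\qquad\square$$

### A.2 Proof of Lemma 3

By Lemma 1(iii) we may assume a fixed size $k\ge1$. Indeed, $Z$ extends to $\tilde A\mapsto Z(\tilde A\cap[N])$, and the additional points contribute nothing to the sum.

Let $G=e^{Z(\mathcal S)}$, and let $i_1,\dots,i_k$ be a uniformly random ordering of $\mathcal S$. Put
$$G_l=\mathbb E[G\mid i_1,\dots,i_l],\qquad d_l=\mathbb E[G_l\ln G_l]-\mathbb E[G_{l-1}\ln G_{l-1}].$$
Given $i_1,\dots,i_{l-1}$, the remaining points form a strongly Rayleigh sample of size $k-l+1$, and $i_l$ is a uniform element of it. Applying Lemma 2 conditionally and averaging gives
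$$(k-l+1)\,d_l\le d_l+\dots+d_k .$$
Thus the average of $d_l,\dots,d_k$ is non-decreasing in $l$, and $\mathrm{Ent}(G)=\sum_ld_l\le k\,d_k$.

The term $d_k$ is the expected entropy of $G$ given $i_1,\dots,i_{k-1}$. The second formula in (11), with $b=e^{Z(\mathcal S\setminus i_k)}$, gives
$$d_k\le\mathbb E\big[G\,\psi\big(Z(\mathcal S\setminus i_k)-Z(\mathcal S)\big)\big].$$
Averaging over $i_k\in\mathcal S$ concludes the proof. $\square$

### A.3 Proof of Theorem 1

By convexity, $\psi(-\lambda s)\le s\,\psi(-\lambda)$ for $s\in[0,1]$. Lemma 3 and Definition 1 therefore give $\mathrm{Ent}(e^{\lambda U})\le\psi(-\lambda)\,\mathbb E[Ue^{\lambda U}]$.

With $H(\lambda)=\ln\mathbb E[e^{\lambda U}]$, this reads $(1-e^{-\lambda})H'\le H$. Hence $H(\lambda)/(e^\lambda-1)$ is non-increasing on each side of $0$, and its limit at $0$ is $\mathbb E[U]$. The claim follows for both signs of $\lambda$. $\square$

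### A.4 Proof of Theorem 3

We first prove (4). As in A.2, we may assume a fixed size $k\ge1$. The extension of $Z$ still has increments at most $c$, and $\Delta_jZ=0$ for the additional points. We discard the points with $\pi_j=0$, and put $G=e^Z$.

**Step 1: the process.** For $y\in[1,\infty)^N$ let
$$q_j(y)=\frac{\partial_jg(y)}{g(y)},\qquad p_j(y)=y_j\,q_j(y).$$
Then $p_j(y)$ is the inclusion probability of $j$ under $\mu_y$, and $0<q_j\le p_j\le1$. Define
$$\kappa(t)=4e^{t/2}-3,\qquad\theta(t)=\frac1{1+\kappa(t)},\qquad u(t)=\exp\int_0^t\theta(s)\,ds=2-e^{-t/2}.$$

Given $\mathcal S=A$, let $(Y_t)_{t\ge0}$ be the following Markov process, started at $Y_0=(1,\dots,1)$. Between jumps it solves $\dot y_j=y_j-1$ for all $j$. At time $t$ and in state $y$, coordinate $j$ jumps upwards by
$$\delta_j=\frac1{\kappa(t)\,q_j(y)}\qquad\text{at rate}\qquad\omega_j^A=\kappa(t)\,q_j(y)+\frac{\mathbf 1\{j\in A\}}{y_j}.$$
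The rates are at most $\kappa(t)+1$, so there are finitely many jumps in each bounded interval. The generator is
$$\mathcal A_t^A\Gamma(y)=\sum_l(y_l-1)\,\partial_l\Gamma(y)+\sum_l\omega_l^A\big(\Gamma(y+\delta_le_l)-\Gamma(y)\big).$$
We will apply Dynkin's formula only to functions $\Gamma$ for which $\Gamma$ and $\mathcal A_t^A\Gamma$ are bounded on bounded time intervals.

**Step 2: the law of $\mathcal S$ given $(Y_s)_{s\le t}$ is $\mu_{Y_t}$.** Given $\mathcal S=A$, a path with jumps of coordinates $j_1,j_2,\dots$ at times $t_1<t_2<\dots\le t$ has density
$$\Lambda_t^A=\prod_a\omega_{j_a}^A(t_a,Y_{t_a-})\;\exp\Big(-\int_0^t\sum_j\omega_j^A(s,Y_s)\,ds\Big).$$
We claim that $\Lambda_t^A/Y_t^A$ is the same for all sets $A$ of size $k$. This is true at $t=0$. Between jumps,
$$\frac d{dt}\ln\Lambda_t^A=-\kappa\sum_jq_j-\sum_{j\in A}\frac1{y_j},\qquad\frac d{dt}\ln Y_t^A=k-\sum_{j\in A}\frac1{y_j},$$
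and the difference does not depend on $A$. At a jump of coordinate $j$, the density is multiplied by $\omega_j^A$, while $Y_t^A$ is multiplied by
$$1+\mathbf 1\{j\in A\}\frac{\delta_j}{y_j}=\frac{\omega_j^A}{\kappa q_j}.$$
The ratio is therefore multiplied by $\kappa q_j$, for every $A$. This proves the claim, and Bayes' formula gives the stated conditional law. In particular,
$$\mathbb E\big[\omega_j^{\mathcal S}\,\big|\,(Y_s)_{s\le t}\big]=\kappa q_j+\frac{p_j}{y_j}=\frac{q_j}\theta.\tag{12}$$

**Step 3: a constant fraction of the entropy remains.** Let
$$M(y)=\mathbb E_{\mu_y}[G],\qquad x_j(y)=\frac{\mathbb E_{\mu_y}[G\mid j\in\mathcal S]}{M(y)}-1 .$$
Differentiation gives $y_j\partial_jM=p_jx_jM$. Since the size is fixed, $M$ is homogeneous of degree zero, so $\sum_jy_j\partial_jM=0$. Hence
$$\sum_j(y_j-1)\,\partial_jM=-M\sum_jq_jx_j .$$
Both $g$ and $Mg$ are affine in each variable, so
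$$M(y+\delta_je_j)=M\,\frac{1+\delta_jq_j(1+x_j)}{1+\delta_jq_j}=M\,(1+\theta x_j).$$

By Step 2, the expected conditional entropy is
$$E(t)=\mathbb E\big[\mathrm{Ent}_{\mu_{Y_t}}(G)\big]=\mathbb E[G\ln G]-\mathbb E\big[M(Y_t)\ln M(Y_t)\big].$$
Apply Dynkin's formula to $M\ln M$ and use (12). The terms containing $\ln M$ cancel, which leaves
$$-E'(t)=\mathbb E\Big[M\sum_j\frac{q_j}\theta\,h(\theta x_j)\Big],\tag{13}$$
where all functions are evaluated at $Y_t$.

Next we show that $x_j\le e^c-1$. If $p_j=1$, then $x_j=0$. Otherwise, apply Lemma 1(ii) to $\mu_y$. It shows that the law of $\mathcal S\setminus j$ given $j\in\mathcal S$ is stochastically dominated by the law of $\mathcal S$ given $j\notin\mathcal S$. By Strassen's theorem, the two sets can be coupled so that the first is contained in the second. Their sizes are $k-1$ and $k$, so the two samples differ by one exchange. Therefore
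$$\mathbb E_{\mu_y}[G\mid j\in\mathcal S]\le e^c\,\mathbb E_{\mu_y}[G\mid j\notin\mathcal S],$$
which implies $1+x_j\le e^c$.

Put $\beta=(2+e^c)/3$. We have
$$h(\theta x)\le\beta\,\theta^2h(x)\qquad\text{for }-1\le x\le e^c-1,\ \ 0\le\theta\le1 .$$
For $x\le0$, this holds because $h(x)/x^2=\int_0^1\frac{1-s}{1+sx}\,ds$ is decreasing. For $x\ge0$, it follows from the standard bounds $\frac{x^2}{2(1+x/3)}\le h(x)\le\frac{x^2}2$.

Insert this estimate in (13), use $q_j\le p_j$, and apply Lemma 2 to $\mu_{Y_t}$. We obtain $-E'(t)\le\beta\,\theta(t)E(t)$. Integrating,
$$\mathrm{Ent}_\mu(G)=E(0)\le u(t)^\beta E(t)\le2^\beta E(t)\qquad\text{for all }t\ge0.\tag{14}$$

**Step 4: points outside the sample rarely jump.** Fix $j$, and let $a_l=-\partial_lq_j$. For $l\ne j$, the quantity $-y_ly_ja_l$ is the covariance under $\mu_y$ of the indicators of $l$ and $j$, so $a_l\ge0$. Also $a_j=q_j^2\ge0$. Since $q_j$ is homogeneous of degree $-1$ and $y_l\ge1$,
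$$\sum_la_l\le\sum_ly_la_l=q_j .$$
As $g$ and $\partial_jg$ are affine in $y_l$,
$$q_j(y+\delta_le_l)-q_j(y)=-\frac{\delta_la_l}{1+\delta_lq_l}=-\frac{\theta a_l}{q_l}\le0 .$$
Using $\omega_l^A\ge\kappa q_l$ and $\kappa\theta=1-\theta$, we find, for every $A$,
$$\mathcal A_t^Aq_j\le\Big(-q_j+\sum_la_l\Big)-(1-\theta)\sum_la_l\le-(1-\theta)\,q_j .$$
Since $q_j(Y_0)=\pi_j$, it follows that
$$\mathbb E[q_j(Y_t)\mid\mathcal S=A]\le\pi_j\,e^{-t}u(t).$$

Let $W$ be the set of coordinates that jump at least once. For $j\notin A$, the probability of a jump is at most the expected number of jumps. Hence
$$\Pr(j\in W\mid\mathcal S=A)\le\pi_j\int_0^\infty\kappa(t)u(t)e^{-t}\,dt=\pi_j\int_0^\infty\big(8e^{-t/2}-10e^{-t}+3e^{-3t/2}\big)\,dt=8\pi_j.\tag{15}$$

**Step 5: conclusion.** A coordinate $i\in\mathcal S$ equals $1$ until its first jump, so its rate is at least $1$ until then. Thus $\mathcal S\subseteq W$ almost surely.

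By martingale convergence, $\mu_{Y_t}$ converges almost surely to the law $\mu_\infty$ of $\mathcal S$ given the whole path. This law is strongly Rayleigh by Lemma 1(i). It is supported on subsets of $W$, because $W$ is determined by the path.

Let $t\to\infty$ in (14), using bounded convergence. Then apply (2) to $\mu_\infty$, and finally condition on $\mathcal S$ and use (15):
$$\mathrm{Ent}_\mu(G)\le2^\beta\,\mathbb E\big[\mathrm{Ent}_{\mu_\infty}(G)\big]\le2^\beta\,\mathbb E\Big[G\sum_{j\in W\setminus\mathcal S}\psi(\Delta_jZ)\Big]\le8\cdot2^\beta\,\mathbb E\Big[G\sum_{j\notin\mathcal S}\pi_j\,\psi(\Delta_jZ)\Big].$$
This proves (4).

To obtain (3), apply (4) to $\lambda Z$, divide by $\lambda^2/2$, and let $\lambda\to0$. The increments of $\lambda Z$ tend to zero, and $K_0=16$. $\square$

### A.5 Proof of Theorem 4

Since $0\le f\le z$, adding a point increases $\mathsf D^+$, and decreases $\mathsf D^-$, by an amount in $[0,z]$. An exchange is an insertion followed by a removal. These two changes have opposite signs, so the increments are at most $z$.

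Let $f^\star$ attain the supremum in $\mathsf D^+(A)$. Using the same function for $A\setminus i$ gives
$$0\le\mathsf D^+(A)-\mathsf D^+(A\setminus i)\le f^\star(i).$$
Squaring and summing over $i\in A$ proves the first inequality in (5). With the family $\mathcal G$ and zero offsets, summing without squaring proves the self-bounding property. The choice $\mathcal G=\{f^2/z^2:f\in\mathcal F\}$ gives the claim on $\hat\sigma^2_{\mathcal F}$.

Now let $f^\star$ attain the supremum in $\mathsf D^-(A)$. Then $-f^\star(j)\le\Delta_j\mathsf D^-(A)\le0$ for $j\notin A$. The second sum in (5) is therefore at most $\sum_j\pi_jf^\star(j)^2\le\sigma^2_{\mathcal F}$. $\square$

### A.6 Proof of Theorem 5

We use $\psi(s)\le\frac34s^2$ for $s\le1$, and $\psi(s)\le\frac12s^2$ for $s\le0$. Let $|\lambda|\le1/z$.

The function $\lambda\mathsf D^-$ has increments at most $1$. By (4) and (5),
$$\mathrm{Ent}(e^{\lambda\mathsf D^-})\le18\,\sigma^2_{\mathcal F}\lambda^2\,\mathbb E[e^{\lambda\mathsf D^-}].$$
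When $\lambda\ge0$ we have $\lambda\Delta_j\mathsf D^-\le0$, so $18$ may be replaced by $12$.

For $\mathsf D^+$, put $G=e^{\lambda\mathsf D^+}$ and $U=\hat\sigma^2_{\mathcal F}(\mathcal S)/z^2$. Theorems 1 and 4 give $\ln\mathbb E[e^U]\le(e-1)V/z^2$. We apply Lemma 3 and (5), and then decouple with (11), as in Massart (2000):
$$\mathrm{Ent}(G)\le\tfrac34\lambda^2z^2\,\mathbb E[GU]\le\tfrac34\,\mathrm{Ent}(G)+\tfrac34(e-1)V\lambda^2\,\mathbb E[G].$$
Since $3(e-1)<6$, we get $\mathrm{Ent}(G)\le6V\lambda^2\,\mathbb E[G]$.

We finish with Herbst's argument. Suppose that $\mathrm{Ent}(e^{\lambda Z})\le B\lambda^2\,\mathbb E[e^{\lambda Z}]$ on an interval containing $0$, and let $H(\lambda)=\ln\mathbb E[e^{\lambda(Z-\mathbb EZ)}]$. Then $(H/\lambda)'\le B$, and $H/\lambda\to0$ at $0$. Thus $H(\lambda)\le B\lambda^2$ on the interval, which proves (6).

By Markov's inequality, the deviation in the direction of $\lambda$ exceeds $B|\lambda|+x/|\lambda|$ with probability at most $e^{-x}$. For $1/|\lambda|=\sqrt{B/x}+z$, this threshold is at most $2\sqrt{Bx}+zx$. This gives (7)–(9). $\square$

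### A.7 Proof of Theorem 6

The argument follows the truncation used in the independent case (Ledoux, 1997). First let $Z\in\{\mathsf D^+,\mathsf D^-\}$. From (6) and $\sigma^2_{\mathcal F}\le V$,
$$\Pr(|Z-\mathbb EZ|\ge\varepsilon)\le2\exp\Big(-\min\Big\{\frac{\varepsilon^2}{72V},\frac\varepsilon{2z}\Big\}\Big).\tag{16}$$
By scaling we take $z=1$. With $a=\varepsilon/V$, we claim that
$$\Pr(|Z-\mathbb EZ|\ge\varepsilon)\le3\exp\Big(-\frac{\varepsilon\ln(1+a)}{1152}\Big).\tag{17}$$
For $a\le1$, this follows from (16) and $\ln(1+a)\le a$.

For $a>1$, let $\rho=a^{-1/2}$. Define $Z_\rho$ as $Z$, with each $f$ replaced by $\min\{f,\rho\}$ and with the same offsets. Let
$$U=\sup_{f\in\mathcal F}\sum_{i\in\mathcal S}\big(f(i)-\rho\big)_+ .$$
The function $U$ is self-bounding by Theorem 4. Since $(s-\rho)_+\le s^2/(4\rho)$, we have $\mathbb E[U]\le\varepsilon/(4\sqrt a)$.

The difference $Z-Z_\rho$ has constant sign, and its absolute value is at most $U$. Therefore
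$$|Z-\mathbb EZ|\le|Z_\rho-\mathbb EZ_\rho|+\max\{U,\mathbb E[U]\}.$$
So $|Z-\mathbb EZ|\ge\varepsilon$ implies that $|Z_\rho-\mathbb EZ_\rho|\ge\varepsilon/4$ or $U\ge3\varepsilon/4$.

For the first event, apply (16) to the truncated family. Since $\ln(1+a)\le\sqrt a\le a$, its probability is at most
$$2\exp\Big(-\varepsilon\min\Big\{\frac a{1152},\frac{\sqrt a}8\Big\}\Big)\le2\exp\Big(-\frac{\varepsilon\ln(1+a)}{1152}\Big).$$
For the second event, apply Theorem 1 with $\lambda=\ln(1+\sqrt a)\ge\frac12$. Its probability is at most
$$\exp\Big(\frac\varepsilon4-\frac{3\varepsilon\lambda}4\Big)\le\exp\Big(-\frac{\varepsilon\lambda}4\Big)\le\exp\Big(-\frac{\varepsilon\ln(1+a)}8\Big).$$
This proves (17).

It remains to treat $\mathsf D$. Let $R=\max_\pm|\mathsf D^\pm-\mathbb E\mathsf D^\pm|$. Then $\mathsf D$ is within $R$ of the constant $\max_\pm\mathbb E\mathsf D^\pm$, so $|\mathsf D-\mathbb E\mathsf D|\le R+\mathbb E[R]$.

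Applying Lemma 3 to $\lambda\mathsf D^+$ with $\lambda\to0$, and using (5), gives $\mathrm{Var}(\mathsf D^+)\le V$. By (3) and (5), $\mathrm{Var}(\mathsf D^-)\le16V$. Hence $\mathbb E[R]\le5\sqrt V$.

If $\varepsilon\ge10\sqrt V$, the probability to be bounded is at most $\Pr(R\ge\varepsilon/2)$. The theorem then follows from (17), a union bound, and $\ln(1+a/2)\ge\frac12\ln(1+a)$. If $\varepsilon<10\sqrt V$, the stated bound exceeds $1$. $\square$

### A.8 Proof of Theorem 7

Apply Theorem 1 to $\hat\sigma^2_{\mathcal F}/z^2$ with $\lambda\le0$, and use $\psi(\lambda)\le\lambda^2/2$. With probability at least $1-e^{-x}$,
$$V\le\hat\sigma^2_{\mathcal F}(\mathcal S)+z\sqrt{2Vx}.$$
On this event, $\sigma_{\mathcal F}\le\sqrt V\le\hat\sigma_{\mathcal F}(\mathcal S)+z\sqrt{2x}$. Substitute this in (7) and (9), and take a union bound. The first two inequalities follow, since $1+\sqrt{96}<11$ and $1+\sqrt{48}<8$.

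By independence, the average of $n$ draws satisfies (6) with $\sigma^2_{\mathcal F}$, $V$ and $z$ divided by $n$. The last step of A.6 gives the remaining two inequalities. $\square$

### A.9 Proof of Corollary 1

Take $f(i)=\ell(i)/(\pi_iL(\ell))$ and $c_f=1$, so that $\mathrm{err}=\mathsf D$. Let $x=\ln(2/\delta)$. By assumption we may take $z=\varepsilon^2/(200x)$.

Since $\sum_i\pi_if(i)=1$, we have $\sigma^2_{\mathcal F}\le z$, and (10) gives $V\le3z/2$. The deviation terms in (7) and (9) are thus at most
$$\sqrt{48zx}+zx\le\big(\sqrt{0.24}+0.005\big)\,\varepsilon<\varepsilon/2 .$$
As $\mathbb E[\mathsf D^\pm]\le\varepsilon/2$, a union bound over the two upper tails concludes the proof. $\square$
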